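# Multiobjective Minimum Cuts in Conditionally Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the global minimum cut problem in an $n$-node graph with a fixed number $k\ge 2$ of nonnegative integer edge cost functions. One of them is minimized and the other $k-1$ are subject to budgets. Aissi, Mahjoub and Ravi gave running times of $\tilde O(n^3)$ for $k=2$ and $\tilde O(n^{2k})$ in general.

For every fixed $\varepsilon>0$, we give a randomized algorithm with running time $(n^2+n^{k-1+\varepsilon})\log^{O(1)}W$, where $W$ bounds $n$ and the total cost. A constant number of node budgets can be added within the same bound. For polynomially bounded costs and $k\geq 3$, this is less than the number of Pareto-optimal cuts, which can be $\Omega(n^k)$. The algorithm reduces the problem to choosing a prefix in each of $k$ sequences of nodes. It then chooses two of these prefixes together, by an almost-linear-time search for an entry that is nonpositive in several Monge matrices at once.

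We also show that for every $k\ge4$ the exponent $k-1$ cannot be lowered unless the Minimum-Weight $(k-1)$-Clique hypothesis fails. For $k=2,3$ the exponent $2$ is that of the input size of dense graphs. For $k=3$ it is optimal even in sparse graphs under the 3SUM hypothesis.

**Keywords and phrases** minimum cut, budget constraints, multiobjective optimization, Monge matrices, fine-grained complexity

## 1 Introduction

Adding a budget constraint makes most classical network problems NP-hard. The global minimum cut problem is an exception: it stays polynomial under any constant number of budgets. The degree of the polynomial grows with that number, and the purpose of this paper is to determine it.

Let $G=(V,E)$ be an undirected simple graph with $n$ nodes, edge costs $c^1,\dots,c^k:E\to\mathbb Z_{\ge0}$ and node weights $w^1,\dots,w^h:V\to\mathbb Z_{\ge0}$, where $k$ and $h$ are constants. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$, and $\delta(X)$ is the set of edges leaving it. The *budgeted minimum cut problem* asks for a cut that minimizes $c^k(\delta(X))$ under the following constraints.

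- Edge budgets: $c^i(\delta(X))\le b_i$ for $i=1,\dots,k-1$.
- Node budgets: $w^j(X)\le \beta_j$ for $j=1,\dots,h$.

Put $W=n+\sum_i c^i(E)+\sum_j w^j(V)$. In our bounds, $\tilde O$ hides a factor $\log^{O(1)}W$, with constants that may depend on $k$, $h$ and a fixed $\varepsilon>0$.

### 1.1 Previous Work

**Edge budgets:** Armon and Zwick [5] reduced the problem to listing the cuts within a factor $k$ of the minimum for one aggregated cost. This decides feasibility in $O(|E|n^{2k})$ time. Aissi, Mahjoub and Ravi [4] adapted random contraction to budgets and gave running times of $O(n^{2k}\log^2 n)$ in general and $O(n^3\log^4 n\log\log n)$ for $k=2$. These algorithms serve as subroutines in recent work on network disruption [10] and network design [8]. Karger's count of near-minimum cuts [17] lowers the number of candidates in the first approach to $O(n^{2k-1})$. The closely related *min-max cut problem* minimizes $\max_i c^i(\delta(X))$. It is polynomial for fixed $k$ and strongly NP-hard otherwise [3, 5].

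**Node budgets:** When there are no edge budgets, the problem is solved by the algorithm of Goemans and Soto [15], and in $\tilde O(n^2)$ randomized time by [4].

**Number of solutions:** Beideman, Chandrasekaran and Xu [6] proved that there are $O(n^{3k-1})$ Pareto-optimal cuts; see Cong, Xu and Zhao [9] for deterministic enumeration. The paper [6] also gives graphs with $\Omega(n^k)$ Pareto-optimal cuts, and with $\Omega(n^k)$ optimal cuts for one budget vector. An algorithm that lists these cuts therefore needs $\Omega(n^k)$ time.

**Tree packings and Monge matrices:** Karger [17] finds a minimum cut among the cuts that cross a suitable spanning tree at most twice. Mukhopadhyay and Nanongkai [19] and Gawrychowski, Mozes and Weimann [14] search these cuts using two observations. One tree edge of an optimal pair is located by a majority of the weight crossing the other, and the cut values on two tree paths form a Monge matrix. We use versions of both observations.

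### 1.2 Our contributions

**Upper bound.** Our main result lowers the exponent from $2k$ to essentially $k-1$ when $k\ge3$.

▶ **Theorem 1.** *Fix $k\ge2$, $h\ge0$ and $\varepsilon>0$. A randomized algorithm solves the budgeted minimum cut problem with $k-1$ edge budgets and $h$ node budgets in $\tilde O(n^2+n^{k-1+\varepsilon})$ time, with probability at least $1-1/n$.*

For one, two and three edge budgets, the exponents $3$, $6$ and $8$ of [4] become $2$, $2+\varepsilon$ and $3+\varepsilon$. Node budgets do not affect the exponent, and one of them can be used to exclude a given sink. Unlike the bounds of [4, 5], ours depends on $\log W$. We have not tried to optimize the power of this logarithm.

The proof has two parts. In Section 2 we reduce the problem to instances of total size $\tilde O(n)$ in which a cut is obtained by choosing a prefix in each of $k$ disjoint sequences of nodes. The number $k$ comes from a pigeonhole argument. With more than $k$ sequences, one of them uses at most half of every budget. We show that its prefix is then essentially a monotone function of another prefix, so that two sequences can be merged. This part alone gives time $\tilde O(n^k)$.

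In Section 3 we fix $k-2$ prefixes and choose the last two in almost linear time. Each criterion gives a Monge matrix, and we need an entry that meets the budget in all of them. For a single matrix this is classical [2]. We solve it for any constant number of matrices (Proposition 9).

**Lower bound.** The *Minimum-Weight $q$-Clique hypothesis* [1, 18], for fixed $q\ge3$, says that there is no $\varepsilon>0$ such that a lightest $q$-clique can be found in randomized time $O(n^{q-\varepsilon})$ for all polynomially bounded integer edge weights. For $q=3$ it is equivalent to the hypothesis that all-pairs shortest paths has no truly subcubic algorithm [20]. The *3SUM hypothesis* [13] similarly excludes time $O(n^{2-\varepsilon})$ for choosing one number from each of three lists of $n$ polynomially bounded integers so that the sum is zero.

▶ **Theorem 2.** *Fix $k\ge3$ and $\varepsilon>0$, and suppose that the minimum cut problem with $k-1$ edge budgets can be solved in $\tilde O(n^{k-1-\varepsilon})$ time. If $k\ge4$, the Minimum-Weight $(k-1)$-Clique hypothesis is false. If $k=3$, the 3SUM hypothesis is false, even if the algorithm handles only graphs with $O(n)$ edges.*

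Under the clique hypotheses, the exponent of the problem is thus $\max\{2,k-1\}$ for every $k\ge2$. Both theorems also hold for the min-max cut problem (Corollary 14).

## 2 Reduction to $k$ chains

By binary search on the optimal value, we may assume that $c^k$ also has a budget $b_k$, and that the task is to find a cut meeting all budgets. We may take all budgets to be integers in $[0,W]$.

We first express node budgets as edge budgets. Discard those satisfied by $V$. If some remain, add a node $t$ and join it to every node $v$. For each remaining $w^j$, create a criterion with budget $\beta_j$ in which the edge $vt$ costs $w^j(v)$. All other new costs are zero. The feasible cuts of the new graph, taken on the side avoiding $t$, are exactly the feasible cuts of the old one. If no node budget remains, let $t$ be any node.

From now on there are $K\le k+h$ edge criteria, and

$$\text{for } i>k,\text{ every edge with } c^i(e)>0 \text{ is incident to } t. \tag{1}$$

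For disjoint sets $A,B$, let $c(A,B)\in\mathbb Z^K$ be the total cost vector of the edges between them, and put $f(X)=c(X,V\setminus X)$. Vectors are compared coordinatewise. A cut is *feasible* if $f(X)\le b$.

The *table* of an ordering of the nodes holds the two-dimensional prefix sums of the cost matrix. It is computed in quadratic time. It gives $c(A,B)$ in $O(1)$ operations whenever $A$ and $B$ are unions of $O(1)$ intervals.

To *guess* a quantity means to branch on all its possible values. A branch is abandoned if a step is undefined or if it exceeds the number of steps proved for the correct branch. Every cut is checked for feasibility before it is returned.

A *frame* is a partition of $V$ into two nonempty sets $S$ and $T\ni t$ and into sequences $V_1,\dots,V_\ell$, called *chains*. Chains may be empty. The frame *contains* the cuts
$$S\cup P_1\cup\dots\cup P_\ell,\qquad P_j\text{ a prefix of }V_j .$$
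Its *size* is $1+\sum_j|V_j|$. We store a frame together with the graph in which $S$ and $T$ are contracted.

▶ **Proposition 3.** *In $\tilde O(n^2)$ time, a randomized algorithm outputs either a feasible cut or a list of frames, each with $k$ chains, of total size $\tilde O(n)$. If a feasible cut exists, then with probability at least $1/2$ the algorithm outputs one or some frame in the list contains one.*

Algorithm 1 shows the whole method. Its first four lines prove Proposition 3.

> **Algorithm 1** Finding a feasible cut.
>
> 1. Compute orderings of $V$, in one of which a feasible cut consists of $O(1)$ intervals (Lemma 4).
> 2. Guess one node of that cut and contract the graph around it (Lemma 6).
> 3. Rearrange the remaining nodes into $O(1)$ chains (Lemma 7).
> 4. Merge chains until at most $k$ are left (Lemma 8).
> 5. In every frame, try all prefixes of $k-2$ chains and search the other two (Section 3).

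### 2.1 An ordering with few switches

In an ordering of $V$, a *switch* of a cut is a pair of consecutive nodes on different sides. The next lemma is Karger's tree-packing method [17]. We use three published results.

- A minimum cut for one cost function can be found in near-linear time with high probability [17].
- Let a multigraph have edge connectivity $\lambda\geq1$. Keep each edge independently with probability $p=\min\{1,C\log n/\lambda\}$, where $C$ is a large constant. With high probability, every cut has between $1/2$ and $3/2$ times its expected size [16].
- In a multigraph with $m'$ edges and edge connectivity $\lambda'$, one can find in $O(\lambda'm'\log n)$ time $\lambda'$ spanning trees that use every edge at most twice. This is Gabow's algorithm [12] applied to the bidirected graph.

▶ **Lemma 4.** *In $\tilde O(n^2)$ time one can compute either a feasible cut or $O(\log n)$ orderings of $V$ that start with $t$. If a feasible cut exists, then with probability at least $1/2$ one is found or one has at most $D:=12K$ switches in some of the orderings.*

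**Proof.** Let $B=\prod_i(b_i+1)$, and let $\lambda$ be the minimum cut value for the integer cost $\bar c=\sum_i Bc^i/(b_i+1)$. If $\lambda<B$, a minimum cut has cost less than $b_i+1$ in each criterion $i$, so it is feasible.

Otherwise every feasible cut $X$ has $\bar c(\delta(X))\le K\lambda$. Truncate each $\bar c(e)$ at $K\lambda$, which does not change $\lambda$. View the costs as multiplicities and sample as above. With high probability the sample has $O(n^2\log n)$ edges, its edge connectivity $\lambda'$ satisfies $p\lambda/2\le\lambda'=O(\log n)$, and at most $3pK\lambda/2$ of its edges leave $X$. One of Gabow's trees then has at most $3pK\lambda/\lambda'\le6K$ edges leaving $X$.

Output the preorder of each tree, rooted at $t$. Consecutive nodes in preorder are joined by disjoint portions of an Euler tour, which traverses each tree edge twice. Hence $X$ has at most $12K$ switches in one of the orderings. ◀

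For the analysis, fix such an ordering. Let $X^*$ be a feasible cut with the **fewest switches** in it, with $t\notin X^*$. A *run* is a maximal interval lying on one side of $X^*$. Every switch borders one run of each side, and every run borders a switch. A nonempty union of some but not all of the runs of one side therefore has fewer switches than $X^*$, and is infeasible.

### 2.2 Layouts

A *layout* is a partition of $V$ into nonempty sets $S$ and $T\ni t$ and into $O(1)$ *windows*. A window is a sequence of nodes with a label, $0$ or $1$, at each end.

Associate with a window the binary word made of its left label, the values of the indicator of $X^*$ on its nodes, and its right label. The maximal constant stretches of this word that contain neither label are the *inner runs*. The other stretches are the *end runs*. We regard both as sets of nodes, so an end run may be empty. The union of the inner runs of a window is an interval, called its *core*.

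A window is *even* if its labels are equal, and *odd* otherwise. Odd windows are always read from the end labelled $1$. If an odd window has no inner run, then $X^*$ meets it in a prefix. Our goal is thus a layout with only odd windows and no inner runs.

A layout is *good* if $S\subseteq X^*\subseteq V\setminus T$, it has at most $D$ inner runs, and

$$\text{every nonempty union of inner runs on the same side of }X^*\text{ is infeasible.}\tag{2}$$

A layout *simplifies* a good layout if it satisfies $S\subseteq X^*\subseteq V\setminus T$ and all its inner runs are inner runs of the good layout. It is then good as well. We use two operations.

- To *pin* a node $z$ of a window, guess its side and move it to $S$ or $T$ accordingly. Split the window at $z$, and label the two new ends with the indicator value of $z$. If $z$ is in the core, this removes the inner run containing $z$ and preserves the others.
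- To *close* an even window, move its nodes to $S$ if its labels are $1$, and to $T$ otherwise. This simplifies the layout if the window has no inner run.

The next lemma removes even windows with very few guesses. Inequality (3) in its proof is our version of the majority argument of [14, 19].

▶ **Lemma 5.** *Suppose we have a good layout and the table of an ordering in which $S$, $T$ are unions of $O(1)$ intervals and each window is an interval, read in either direction. In $\tilde O(1)$ time, by pinning and closing, one can produce $\tilde O(1)$ layouts without even windows, one of which simplifies the given layout.*

**Proof.** Suppose some windows have both labels $0$, and let $U$ be their concatenation. Windows with both labels $1$ are treated in the same way, with $X^*$ replaced by its complement. Guess whether $A=X^*\cap U$ is empty, and if so close these windows. Otherwise we will compute $O(\log W)$ nodes, one of which is in a core, and pin that node. There are at most $D$ such pins and each adds one window, so the process ends after $O(1)$ steps.

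The set $A$ is a union of inner runs. By (2), there is a criterion $i$ with $f^i(A)>b_i\ge f^i(X^*)$. Put $Y=X^*\setminus U$. Subtracting $c^i(A,V\setminus X^*)$ from both sides gives

$$\omega:=c^i(Y,A)>c^i(Y,V\setminus X^*).\tag{3}$$

In particular $\omega\geq1$ and $c^i(Y,U)<2\omega$.

The set $Y$ is made of $S$ and of some inner and end runs of the windows outside $U$. Let the constant $M$ bound both the number of these pieces and the number of inner runs. Some piece $Y'$ of $Y$ and some inner run $A'\subseteq A$ satisfy $c^i(Y',A')\ge\omega/M^2$. Guess $i$ and the power of two $\Lambda$ with $2\omega\le\Lambda<4\omega$, and put $\theta=\Lambda/(4M^2)$. Then
$$c^i(Y,U)\le\Lambda,\qquad c^i(Y',A')\ge\theta .$$

In a sequence of nodes with nonnegative weights, call *markers* the nodes where the cumulative weight first reaches $\theta,2\theta,\dots,\Lambda+\theta$. There are $O(1)$ markers. An interval of weight at least $\theta$, preceded by weight at most $\Lambda$, contains a marker. We distinguish two cases.

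*(i) $Y'$ is an inner run.* Its window has an end labelled $1$. Read the window from that end, and give each node $u$ the weight $c^i(\{u\},U)$. The nodes before the core belong to $Y$, so they weigh at most $\Lambda$. The core contains $Y'$, so it weighs at least $\theta$. Hence the core contains a marker.

*(ii) $Y'$ is $S$ or an end run.* In the first case put $Y''=S$. In the second, let $Y''$ be the longest segment that starts at the same end of the same window and has $c^i(Y'',U)\le\Lambda$. In both cases $Y'\subseteq Y''$. Give each $u\in U$ the weight $c^i(Y'',\{u\})$. The total weight is at most $\Lambda$ and $A'$ weighs at least $\theta$. Hence $A'$ contains a marker.

Guess the case, the window and its end, and the marker. Both $Y''$ and the markers are found by binary search in the table. ◀

### 2.3 From layouts to frames

To start, we need a node of $X^*$. When $X^*$ is small there are many candidates, and we compensate by making the graph small.

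▶ **Lemma 6.** *In $\tilde O(n^2)$ time one can produce, for each power of two $L\le n$, a list of $\tilde O(n/L)$ layouts whose windows are odd and have $O(L)$ nodes in total. Each comes with the graph obtained by contracting $S$ and $T$. At least one of all these layouts is good.*

**Proof.** Guess $L$ such that the longest run inside $X^*$ has between $L$ and $2L-1$ nodes. This run contains a node $s$ whose position is divisible by $L$. Guess $s$ among at most $n/L$ candidates.

Put $S=\{s\}$ and $T=\{t\}$. The nodes between $t$ and $s$ form one window and the nodes after $s$ form another. Label the ends next to $s$ by $1$ and the other ends by $0$. Each inner run is a run that contains neither $s$ nor $t$. By the choice of $X^*$, this layout is good.

While some window has at least $2L$ nodes, let $z$ be its $2L$-th node. The first end run is an interval inside $X^*$, so it does not reach $z$. Guess whether $z$ is in the core. If it is, pin $z$ and apply Lemma 5 to make all windows odd again. If it is not, $z$ and all later nodes of the window lie in the last end run, and we move them to $T$.

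There are at most $D$ pins, and between two pins each window is shortened at most once. So the loop takes $O(1)$ steps and has $\tilde O(1)$ branches. All these steps use the table of the original ordering. The same table gives each contracted graph in $O(L^2)$ operations. The total time is $\sum_L\tilde O(nL)=\tilde O(n^2)$. ◀

We now work in one contracted graph, with $N=O(L)$ nodes. Its cuts are cuts of $G$ with the same costs, and (1) and (2) still hold.

A core may be short and may lie anywhere in its window, so we cannot afford to guess its position. We instead process all its possible positions and concatenate the results.

▶ **Lemma 7.** *Given a good layout with only odd windows in an $N$-node graph, one can produce in $\tilde O(N^2)$ time $\tilde O(1)$ frames with $O(1)$ chains, one of which contains $X^*$.*

**Proof.** If there is no inner run, the layout is the required frame. Otherwise guess a window $U$ with a nonempty core. We replace $U$ by $O(1)$ odd windows, so as to simplify the layout and remove an inner run. At most $D$ such rounds prove the lemma. Each round starts by computing a new table.

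Number the positions of $U$ from $1$. Let $2^a$ be the largest power of two that divides a position of the core, and guess $a$. Cut $U$ into consecutive blocks of $2^{a+1}$ nodes, the last possibly shorter. Call the $2^a$-th node of a block its *middle*. The core contains no position divisible by $2^{a+1}$, so it lies in a single block $B^*$ and contains its middle. All earlier blocks lie in $X^*$, and all later blocks are disjoint from $X^*$.

For each block $B$ separately, take a copy of the layout, pin the middle of $B$, and run the procedure of Lemma 5. Each of the $\tilde O(1)$ outcomes is a layout with odd windows and sets $S',T'$. It partitions $B$ into the following sequences.

- For each of its windows inside $U$, the nodes of $B$ in that window, read from the end labelled $1$.
- One further sequence, made of $B\cap S'$ followed by $B\cap T'$.

Add empty sequences so that every partition has the same constant number $\ell$ of sequences.

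For $B^*$, some outcome simplifies the layout and has lost the inner run containing the middle. Give each of its sequences the labels $1$ and $0$. The further sequence has no inner run. Each other sequence comes from a window by deleting nodes outside $B^*$. Such nodes lie in no inner run, so the sequence has the same inner runs as that window.

Number the outcomes of every block, and guess the number of this outcome of $B^*$. Use the outcome with that number in all blocks. A block that has no such outcome, or no middle, is partitioned arbitrarily. For $j=1,\dots,\ell$, concatenate the $j$-th sequences of all blocks, in the order of the blocks, into a window with labels $1$ and $0$. These windows replace $U$, and the rest of the layout is unchanged.

Blocks before $B^*$ only lengthen the first end run of each new window, and blocks after $B^*$ only lengthen the last one. So no inner run is created, and at least one has disappeared. ◀

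### 2.4 Merging chains

▶ **Lemma 8.** *Suppose that a frame in an $N$-node graph has $\ell$ chains, where $k<\ell=O(1)$, and contains $X^*$. In $\tilde O(N^2)$ time one can find a feasible cut, or produce $\tilde O(1)$ frames with $\ell-1$ chains, one of which contains $X^*$.*

**Proof.** Put $P_j=X^*\cap V_j$. Let $\kappa_j$ be the cost vector of the edges of $\delta(X^*)$ with exactly one end in $V_j$. Counting each edge of $\delta(X^*)$ once for each of its ends in a chain gives
$$\sum_{j=1}^{\ell}\big(2c(P_j,V_j\setminus P_j)+\kappa_j\big)\le2f(X^*)\le 2b .$$
In each criterion $i$, at most one summand exceeds $b_i$. As $\ell>k$, there is a $j$ whose summand is at most $b_i$ for all $i\le k$. Guess $j$. For each $i\le k$, guess $\eta_i$, zero or a power of two, with $\eta_i\le\kappa_j^i\le2\eta_i$.

Call a prefix $Q$ of $V_j$ *light* if
$$2c^i(Q,V_j\setminus Q)+\eta_i\le b_i\quad(i\le k),\qquad\qquad f^i(Q)\le b_i\quad(i>k).$$
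By (1), for $i>k$ the function $f^i$ is nondecreasing on sets that avoid $t$. Hence $P_j$ is light.

Let $Q\subsetneq Q'$ be consecutive light prefixes and put $Y=Q'\setminus Q$. If $Y$ is feasible, return it. Otherwise $Y$ violates a budget $i$, and $i\le k$ because $Y\subseteq Q'$. We have
$$b_i<f^i(Y)\le c^i(Q,V_j\setminus Q)+c^i(Q',V_j\setminus Q')+c^i(Y,V\setminus V_j)\le b_i-\eta_i+c^i(Y,V\setminus V_j).$$
The set $V\setminus V_j$ has $\ell+1$ parts, namely $S$, $T$ and the other chains. One of them, $Z$, satisfies $c^i(Y,Z)>\eta_i/(\ell+1)$. Choose one such pair $(i,Z)$ and call it the *type* of $Q'$.

In one branch we take $P_j$ to be the shortest light prefix, and move $P_j$ to $S$ and the rest of $V_j$ to $T$. In the other branches we guess the type $(i,Z)$ of $P_j$. Let $R_1\subsetneq R_2\subsetneq\cdots$ be the light prefixes of this type, with $P_j=R_{a^*}$. For $P\subseteq Z$ define
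$$g(a,P)=c^i(R_a,Z\setminus P)+c^i(V_j\setminus R_a,P),$$
and let $a(P)$ be the smallest index that minimizes $g(\cdot,P)$. For $a<a'$ we have

$$g(a,P)+g(a',P)\ge c^i(R_{a'}\setminus R_a,Z)>(a'-a)\,\frac{\eta_i}{\ell+1}.\tag{4}$$

Put $P^*=X^*\cap Z$. Then $g(a(P^*),P^*)\le g(a^*,P^*)\le\kappa^i_j\le2\eta_i$. If $a^*\ne a(P^*)$, inequality (4) forces $\eta_i>0$ and $|a^*-a(P^*)|<4(\ell+1)$. We can therefore guess the offset $o=a^*-a(P^*)$ among $O(1)$ values. Define $\psi(P)=R_{a(P)+o}$, replacing an index out of range by the nearest valid one. Then $P_j=\psi(P^*)$.

If $Z$ is $S$ or $T$, then $P^*$ is known. So $P_j$ is known, and we remove the chain $V_j$ as before.

Suppose that $Z$ is a chain. For $a<a'$, the difference
$$g(a',P)-g(a,P)=c^i(R_{a'}\setminus R_a,Z\setminus P)-c^i(R_{a'}\setminus R_a,P)$$
does not increase when $P$ grows. Hence $a(P)$ and $\psi(P)$ are nondecreasing in $P$. As $P$ ranges over the prefixes of $Z$, the sets $P\cup\psi(P)$ are thus nested. Order $Z\cup V_j$ so that they are all prefixes, and replace the two chains by this one. The new frame contains $X^*$.

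There are $O(\log^kW)$ branches, and each takes $O(N^2)$ operations. ◀

**Proof of Proposition 3.** Apply Lemma 6 to each ordering of Lemma 4, and Lemma 7 to each resulting layout. Then apply Lemma 8 until at most $k$ chains remain, which takes $O(1)$ rounds, and add empty chains if needed. For each $L$ this gives $\tilde O(n/L)$ frames of size $O(L)$ in $\tilde O(nL)$ time. Summing over the powers of two $L\le n$ completes the proof. ◀

## 3 Searching a frame

Let $F$ be a matrix with entries in $\mathbb Z^d$. For rows $x\le x'$ and columns $y\le y'$, define the *mass*

$$\mu(x,x';y,y')=F(x,y')+F(x',y)-F(x,y)-F(x',y').\tag{5}$$

The matrix is *Monge* if all masses are nonnegative vectors. The mass of a rectangle is the sum of the masses of the $2\times2$ submatrices of adjacent rows and columns inside it. It is therefore at least the total mass of any disjoint rectangles it contains. A *solution* is an entry with $F(x,y)\le0$.

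▶ **Proposition 9.** *Fix $d$ and $\varepsilon>0$. Let $F$ be a Monge matrix with at most $N=O(W)$ rows and columns, whose entries are integer vectors in $[-W,W]^d$ and can be evaluated in $\tilde O(1)$ time. One can find a solution, or determine that there is none, in deterministic time $\tilde O(N^{1+\varepsilon})$.*

We divide the matrix into cells. Within a cell, $F$ is a function of the row plus a function of the column, up to an error bounded by the mass of the cell. An entry is hard to decide only if it is within this error of zero in every coordinate. By (5), three such entries at the corners of a rectangle of large mass force a solution at the fourth corner. When this does not happen, the hard entries can be covered cheaply.

### 3.1 Cells and settled entries

Put $\gamma=\varepsilon/(d+2)$ and $r=\max\{2,\lceil N^\gamma\rceil\}$. A *subproblem* $(A,B,C)$ consists of nonempty sets $A$ of rows and $B$ of columns, and a set $C\subseteq\{1,\dots,d\}$ of *open* coordinates. We require $F^i\le0$ on $A\times B$ for every $i\notin C$. Its *size* is $\sigma=|A|+|B|$. Rows and columns always keep their original order.

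If $C=\emptyset$, any entry is a solution. If $|A|\le r$ or $|B|\le r$, we inspect all entries, of which there are at most $r\sigma$.

Otherwise split $A$ into $r$ consecutive groups $A_1,\dots,A_r$ whose sizes differ by at most one, and split $B$ into $B_1,\dots,B_r$ likewise. The *cell* $(p,q)$ is $A_p\times B_q$. Let $\mu_{pq}$ be the mass of the rectangle between its first and last rows and columns. If $x_0$ and $y_0$ are its first row and column, put
$$u(x)=F(x,y_0)-F(x_0,y_0),\qquad v(y)=F(x_0,y).$$
These two functions depend on the cell. By (5), every entry of the cell satisfies

$$u(x)+v(y)-\mu_{pq}\le F(x,y)\le u(x)+v(y).\tag{6}$$

Call an entry *settled* if $u^i(x)+v^i(y)\le0$ for some $i\in C$. Call it *critical* if $0<u^i(x)+v^i(y)\le\mu^i_{pq}$ for all $i\in C$. By (6), every solution is settled or critical, and a critical entry has $|F^i(x,y)|\le\mu^i_{pq}$ for all $i\in C$.

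A *dyadic interval* is a set $\{j2^a+1,\dots,(j+1)2^a\}$. The binary expansion of $p$ partitions $\{1,\dots,p\}$ into $O(\log(p+1))$ dyadic intervals, which we call its *dyadic parts*.

▶ **Lemma 10.** *In $\tilde O(r\sigma)$ time, the settled entries can be covered by subproblems of total size $\tilde O(r\sigma)$, each with fewer open coordinates.*

**Proof.** Fix a cell and $i\in C$, and sort the columns of the cell by $v^i$. For each row $x$, the columns with $u^i(x)+v^i(y)\le0$ form an initial segment of this list. For each dyadic interval of the list, form a subproblem from its columns and from the rows whose segment has it as a dyadic part. By (6), coordinate $i$ need not be open there. These subproblems have total size $O((|A_p|+|B_q|)\log N)$. Now sum over cells and coordinates. ◀

### 3.2 Critical entries

The covering in the next proof resembles the arguments used for matrices with an excluded pattern [11].

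▶ **Lemma 11.** *In $\tilde O(r^2\sigma)$ time, one can either find a solution or cover the critical entries by subproblems of total size $\tilde O(\sigma)$. Each of these subproblems has all its rows in one group $A_p$ or all its columns in one group $B_q$.*

**Proof.** A cell with a critical entry has $1\le\mu^i_{pq}\le4W$ for all $i\in C$. Fix powers of two $\Delta_i$ for $i\in C$. Call a cell *active* if $\Delta_i\le\mu^i_{pq}<2\Delta_i$ for all $i\in C$. There are $O(\log^dW)$ choices of $\Delta$, so it is enough to treat the set $Z$ of critical entries in active cells.

For a row $x$ that meets $Z$, let $\bar q(x)$ be the last column group in which it does so. For a column $y$ that meets $Z$, let $\bar p(y)$ be the last row group in which it does so. For $(x,y)\in Z$ in the cell $(p,q)$, say that a cell $(p',q')$ is *enclosed* by $(x,y)$ if
$$p<p'<\bar p(y)\quad\text{and}\quad q<q'<\bar q(x).$$

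*Case 1: some $(x,y)\in Z$ encloses at least six active cells.* Choose $(x',y)\in Z$ with $x'\in A_{\bar p(y)}$, and $(x,y')\in Z$ with $y'\in B_{\bar q(x)}$. For $i\in C$, these three entries have $|F^i|<2\Delta_i$, while $\mu^i(x,x';y,y')\ge6\Delta_i$. By (5),
$$F^i(x',y')=F^i(x,y')+F^i(x',y)-F^i(x,y)-\mu^i(x,x';y,y')<0 .$$
The other coordinates are nonpositive throughout $A\times B$. Hence $(x',y')$ is a solution.

*Case 2: every entry of $Z$ encloses at most five active cells.* Let $I,J\subseteq\{1,\dots,r\}$ be dyadic intervals. The *rank* of an active cell in $I\times J$ is the number of active cells of $I\times J$ that exceed it strictly in both indices. If one such cell strictly exceeds another in both indices, their ranks differ. Rows and columns that meet $Z$ now *select* groups as follows.

- A row $x\in A_p$ selects $\bar q(x)$. In addition, for every dyadic $I\ni p$, every dyadic part $J$ of $\{1,\dots,\bar q(x)-1\}$ and every $\rho\in\{0,\dots,5\}$, it selects the largest $q$, if any, such that $(p,q)$ is active and has rank $\rho$ in $I\times J$.
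- A column $y\in B_q$ selects $\bar p(y)$. In addition, for every dyadic $J\ni q$, every dyadic part $I$ of $\{1,\dots,\bar p(y)-1\}$ and every $\rho\in\{0,\dots,5\}$, it selects the smallest $p$, if any, such that $(p,q)$ is active and has rank $\rho$ in $I\times J$.

For each $q$, form a subproblem from $B_q$ and the rows that select $q$. For each $p$, form one from $A_p$ and the columns that select $p$. Each row and column makes $O(\log^2r)$ selections, so the total size is $\tilde O(\sigma)$.

To see that $Z$ is covered, take $(x,y)\in Z$ in the cell $(p,q)$. We are done if $q=\bar q(x)$ or $p=\bar p(y)$. Otherwise let $I$ be the dyadic part of $\{1,\dots,\bar p(y)-1\}$ containing $p$, and let $J$ be the dyadic part of $\{1,\dots,\bar q(x)-1\}$ containing $q$. All cells counted in the rank $\rho$ of $(p,q)$ in $I\times J$ are enclosed by $(x,y)$, so $\rho\le5$.

Suppose that $x$ does not select $q$ and $y$ does not select $p$. Then $I\times J$ has active cells $(p,q^+)$ and $(p^-,q)$ of rank $\rho$, with $q^+>q$ and $p^-<p$. The first strictly exceeds the second in both indices, a contradiction.

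*Running time.* In a given cell, the entry $(x,y)$ is critical exactly when $v(y)$ lies in an axis-parallel box determined by $x$. In fixed dimension, a range tree is built in near-linear time and finds a stored point in a query box, if there is one, in polylogarithmic time [7]. So the values $\bar q(x)$, and symmetrically $\bar p(y)$, are found with witnessing entries in $\tilde O(r\sigma)$ time.

To detect Case 1, group the columns of each active cell by $\bar p(y)$ and build one range tree for each group. Query each row of the cell against these at most $r$ trees. The number of enclosed active cells depends only on $p,q,\bar p(y),\bar q(x)$, and is read from prefix sums on the $r\times r$ grid. This takes $\tilde O(r^2\sigma)$ time. The same prefix sums give all ranks in $\tilde O(r^2)$ time. ◀

**Proof of Proposition 9.** Start with all rows, all columns and all coordinates open, and recurse on the subproblems of Lemmas 10 and 11. Unless a solution is returned, every solution of a subproblem belongs to one of its children. So the algorithm is correct.

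A path of the recursion has at most $d$ steps from Lemma 10. Each step from Lemma 11 decreases $\lceil\log_r|A|\rceil+\lceil\log_r|B|\rceil$, so a path has at most $2\lceil1/\gamma\rceil$ of those. Steps of the first kind multiply the total size by $\tilde O(r)$, and steps of the second kind multiply it by $\tilde O(1)$. Since the depth is constant, all subproblems together have size $\tilde O(r^dN)$. The total time is $\tilde O(r^{d+2}N)=\tilde O(N^{1+\varepsilon})$. ◀

**Proof of Theorem 1.** Take a frame of size $N$ from Proposition 3, and compute its table in $\tilde O(N^2)$ time. Try each of the at most $N^{k-2}$ choices of prefixes of $V_3,\dots,V_k$. Let $X_{xy}$ be the cut that has these prefixes, the first $x$ nodes of $V_1$ and the first $y$ nodes of $V_2$. Put $F(x,y)=f(X_{xy})-b$.

The mass $\mu(x,x';y,y')$ is twice the cost of the edges between nodes $x+1,\dots,x'$ of $V_1$ and nodes $y+1,\dots,y'$ of $V_2$. Hence $F$ is Monge, and Proposition 9 applies with $d=K$. The frame is searched in $\tilde O(N^2+N^{k-1+\varepsilon})$ time.

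Each frame has size $O(n)$ and the sizes sum to $\tilde O(n)$, so the total time is $\tilde O(n^2+n^{k-1+\varepsilon})$. The only possible error is to miss a feasible cut. Repeating each of the $O(\log W)$ feasibility tests $O(\log W)$ times brings the overall error probability below $1/n$. ◀

## 4 Lower bounds

Both reductions use $k$ internally disjoint paths between two nodes $s$ and $t$. Beideman, Chandrasekaran and Xu [6] used such paths to obtain many Pareto-optimal cuts.

Every edge of path $i$ receives a large base cost $H$ in criterion $i$. We will add further nonnegative costs, and edges between the paths. Call a cut *transversal* if it separates $s$ from $t$ and contains exactly one edge of each path. We take the side containing $s$.

▶ **Lemma 12.** *A cut whose cost is less than $2H$ in every criterion is transversal.*

**Proof.** Such a cut contains at most one edge of each path. If $s$ and $t$ were on the same side, it would contain an even number of edges of each path, hence none. This is impossible because the paths connect all nodes. So $s$ and $t$ are separated, and each path is cut once. ◀

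An arbitrary matrix becomes Monge when a large multiple of $xy$ is subtracted from it. This standard device lets us encode clique weights in cut values, at the price of unwanted products. We cancel all these products with a single additional path.

▶ **Lemma 13.** *Let $k\ge4$ and $q=k-1$. Minimum-Weight $q$-Clique on $n$ nodes, with integer weights of absolute value at most $U$, reduces in $O(n^2)$ operations to the minimum cut problem with $k-1$ edge budgets, on $O(n)$ nodes and with costs $O(Un^2)$.*

**Proof.** Take $q$ copies of the node set and give a weight of order $U$, large enough to be prohibitive, to all pairs that are not edges. After enlarging $U$ by a constant factor, the task is to minimize
$$\Phi(x)=\sum_{j<j'\le q}\varphi_{jj'}(x_j,x_{j'}),\qquad x_1,\dots,x_q\in\{0,\dots,n-1\},$$
where $|\varphi_{jj'}|\le U$. Put $R=q(n-1)$. Paths $1,\dots,q$ have edges numbered $0,\dots,n-1$ from $s$, and path $k$ has edges numbered $0,\dots,R$. A transversal cut is described by the numbers $x_1,\dots,x_k$ of its path edges. It contains the first $x_j$ inner nodes of path $j$.

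On every path, edge number $x$ receives the extra cost $x$ in criterion $1$ and $R-x$ in criterion $2$. Set
$$b_1=H+R,\qquad b_2=H+(k-1)R,\qquad b_i=H\quad(3\le i\le k-1).$$
A transversal cut meets these budgets if and only if

$$x_1+\dots+x_k=R.\tag{7}$$

Every choice of $x_1,\dots,x_q$ extends uniquely to a solution of (7).

For $j<j'\le q$ and $1\le a,a'\le n-1$, join the $a$-th inner node of path $j$ to the $a'$-th inner node of path $j'$ by a *cross edge*. Writing $\varphi=\varphi_{jj'}$, its cost in criterion $k$ is
$$4U-\varphi(a,a')+\varphi(a-1,a')+\varphi(a,a'-1)-\varphi(a-1,a'-1)\ \ge\ 0,$$
and its other costs are zero. By telescoping, the cross edges between these two paths that have both ends inside a transversal cut cost
$$4Ux_jx_{j'}-\varphi(x_j,x_{j'})+\varphi(0,x_{j'})+\varphi(x_j,0)-\varphi(0,0).$$

The cost of the cross edges leaving a set is the sum of the cross-edge degrees of its nodes, minus twice the cost of the cross edges inside it. For a transversal cut it therefore equals
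$$2\Phi(x)-8U\sum_{j<j'\le q}x_jx_{j'}$$
plus terms that each depend on at most one $x_j$. Under (7),
$$2\sum_{j<j'\le q}x_jx_{j'}=(R-x_k)^2-\sum_{j\le q}x_j^2 .$$
So, under (7), the cross edges of the cut cost $2\Phi(x)+\sum_{j=1}^kg_j(x_j)$. Here the $g_j$ are integer functions of magnitude $O(Un^2)$ that can be tabulated in $O(n^2)$ operations.

Let $\Gamma=\max_{j,x}|g_j(x)|$. Give edge $x$ of path $j$ the extra cost $\Gamma-g_j(x)$ in criterion $k$. A transversal cut satisfying (7) now has objective value $H+k\Gamma+2\Phi(x)$.

Choose $H=1+kR+k\Gamma+k^2U$. These objective values and all the budgets are then less than $2H$. By Lemma 12, an optimal cut is transversal. It satisfies (7), and so it minimizes $\Phi$. ◀

**Proof of Theorem 2.** We may assume $\varepsilon\le1$. For $k\ge4$ apply Lemma 13. Polynomially bounded weights give $\log W=O(\log n)$, so we would find a lightest $(k-1)$-clique in $O(n^{k-1-\varepsilon/2})$ time.

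For $k=3$, take three lists of $n$ integers in $[-U,U]$. Path $j$ has one edge for each number $a$ of list $j$, with extra costs $U+a$ in criterion $1$ and $U-a$ in criterion $2$. Put $H=3U+1$ and $b_1=b_2=H+3U$. By Lemma 12, some cut meets both budgets and has objective value less than $2H$ if and only if three numbers, one from each list, sum to zero. The graph has $3n$ edges. ◀

▶ **Corollary 14.** *Theorems 1 and 2 also hold for the min-max cut problem with $k$ edge cost functions.*

**Proof.** For the upper bound, use binary search on a budget common to the $k$ criteria.

For the lower bound, take either construction above and a trial value $b_k<2H$ for the objective. Put $b_{\max}=\max_ib_i<2H$, and add an edge $st$ of cost $b_{\max}-b_i$ in criterion $i$. By Lemma 12, a cut has all costs at most $b_{\max}$ if and only if it is transversal and meets $b_1,\dots,b_k$ in the original graph. Binary search on $b_k$ completes the reduction. ◀

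## 5 Conclusion

For a fixed number $k\geq2$ of integer edge criteria, and up to factors $n^\varepsilon\log^{O(1)}W$, budgeted minimum cuts can be computed in time $n^{\max\{2,k-1\}}$. Under the Minimum-Weight Clique hypotheses, no smaller exponent is possible.

Three questions remain open. The first is whether the same exponent can be reached in strongly polynomial time; we guess the magnitudes of costs in Lemmas 5, 8 and 11. The second is whether it can be reached deterministically; randomness is used only in Lemma 4. The third is whether sparse graphs admit a smaller exponent for $k\ge4$, since the graphs of Lemma 13 are dense.
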